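# A sharp oracle inequality for automatic sparse PCA

Claude

*Autonomous unpublished manuscript*

> Automatic sparse principal component analysis (A-SPCA) thresholds a noise-reduced sample eigenvector without a tuning parameter. Its consistency is known for strongly spiked, light-tailed data when the principal component (PC) direction has a well-separated group of large entries. We prove that, for every PC direction, the squared error of A-SPCA is at most $5.1$ times that of the best threshold chosen with knowledge of the true direction, up to an explicit remainder. In the strongly spiked model the remainder is $O_P(n^{-1})$. The result uses only fourth moments, needs no condition on $\log d/n$, and also covers much weaker spikes. It contains the known consistency theorem and gives rates for directions that this theorem excludes. Finally, we show that the optimal constant under our assumptions is $(5+3\sqrt3)/2=5.098\ldots$ and that the order of the remainder cannot be improved.

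## 1. Introduction

Sample eigenvectors can be inconsistent when the dimension $d$ exceeds the sample size $n$. Johnstone and Lu (2009) and Shen, Shen and Marron (2013) showed that threshold-based sparse PCA (TSPCA) restores consistency for sparse PC directions if the threshold is well chosen. For Gaussian data with white noise, Birnbaum et al. (2013), Ma (2013) and Cai, Ma and Wu (2013) obtained minimax rates and adaptive estimators over sparsity classes. Their thresholds and penalties are calibrated to the noise distribution.

Yata and Aoshima (2025) introduced A-SPCA, which needs no such calibration. It rests on the noise-reduction (NR) method of Yata and Aoshima (2012). The same rule has since been applied to other matrix problems (Umino, Yata and Aoshima, 2025), and Nakayama (2026) gave finite-sample bounds for NR eigenvalues. This paper determines how good the automatic threshold is in comparison with the best one.

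Let $X=(x_1,\dots,x_n)$ have i.i.d. columns in $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma=\sum_{s=1}^d\lambda_sh_sh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and the $h_s$ are orthonormal. Put $P=I_n-1_n1_n^T/n$ and $S_D=PX^TXP/(n-1)$. On $1_n^\perp$, let $S_D$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ and unit eigenvectors $\hat u_s$. The NR estimators are
$$
\tilde\lambda_j=\hat\lambda_j-\frac{\sum_{s>j}\hat\lambda_s}{n-j-1},\qquad
\tilde h_j=\{(n-1)\tilde\lambda_j\}^{-1/2}XP\hat u_j, \tag{1.1}
$$
with the sign chosen so that $h_j^T\tilde h_j\ge0$. The vector $\tilde h_j$ is a multiple of the sample eigenvector, and $\|\tilde h_j\|^2=\hat\lambda_j/\tilde\lambda_j\ge1$.

For a vector $y$, let $y(k)$ keep the $k$ entries of largest modulus and set the others to zero, with ties broken by index. The A-SPCA estimator is
$$
\tilde h_{j*}=\tilde h_j(\tilde k_j),\qquad \tilde k_j=\min\{k:\|\tilde h_j(k)\|\ge1\}. \tag{1.2}
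$$
Let $|h_{oj(1)}|\ge\dots\ge|h_{oj(d)}|$ be the ordered entries of $h_j$, and put $\eta_j(k)=\sum_{s>k}h_{oj(s)}^2$. Theorem 1 of Yata and Aoshima (2025) states that $\|\tilde h_{j*}\|^2$ and $\tilde h_{j*}^Th_j$ are both $1+O_P\{\eta_j(k_{j*})+n^{-1}\}$, so that
$$
\|\tilde h_{j*}-h_j\|^2=O_P\{\eta_j(k_{j*})+n^{-1}\}. \tag{1.3}
$$
It requires that $k_{j*}$ large entries carry almost all of $h_j$ and be separated from the rest by a gap. It also requires strong spikes, bounded variances, exponential moments and $\log d=o(n)$.

We compare A-SPCA with the oracle losses
$$
\mathcal L_j=\min_{0\le k\le d}\|\tilde h_j(k)-h_j\|^2,\qquad
\hat{\mathcal L}_j=\min_{1\le k\le d}\Big\|\frac{\tilde h_j(k)}{\|\tilde h_j(k)\|}-h_j\Big\|^2 .
$$
Both minima are taken after seeing the data and $h_j$. TSPCA, in the form of hard-thresholding the sample eigenvector and normalizing it, has loss at least $\hat{\mathcal L}_j$ however it is tuned. Our results are the following.

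(I) We bound the loss of A-SPCA by a universal multiple of the oracle loss plus a remainder, with no assumption on $h_j$. We know of no earlier inequality of this kind for a thresholded PC direction.

(II) We deduce explicit rates. They include (1.3) under fewer assumptions.

(III) We prove that the constant and the order of the remainder are optimal.

Section 2 gives the assumptions and the properties of $\tilde h_j$ that we need. Section 3 contains (I) and (II), and Section 4 contains (III). All proofs are in the Appendix.

## 2. Preliminary

Limits are taken as $n\to\infty$. The dimension and the distribution may depend on $n$ in any way. The integers $j\le m$ are fixed, with $m<d$ and $\lambda_j>0$. For a matrix, $\|\cdot\|$ is the operator norm. Conditions with Roman numerals are those of Yata and Aoshima (2025), with their bounds understood to be uniform in the coordinates.

### 2.1 Spiked eigenstructures

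Put $\Sigma_2=\sum_{s>m}\lambda_sh_sh_s^T$ and
$$
\kappa_j=\frac1n\Big\{1+\frac{\operatorname{tr}(\Sigma_2^2)}{\lambda_j^2}\Big\}.
$$
Our only condition on $\Sigma$ concerns its eigenvalues.

**(C)** $\limsup\lambda_{j+1}/\lambda_j<1$, and $\limsup\lambda_j/\lambda_{j-1}<1$ if $j\ge2$. Moreover, $\lambda_{m+1}/\lambda_j\to0$ and $\kappa_j\to0$.

For comparison, (1.3) was proved under the following three conditions.

**(C-i)** The ratios of $\lambda_1,\dots,\lambda_m$ are bounded away from one, $\liminf\lambda_m^2/\operatorname{tr}(\Sigma_2^2)>0$, and $\lambda_{m+1}^2/\operatorname{tr}(\Sigma_2^2)\to0$.

**(C-ii)** The diagonal of $\Sigma$ is bounded, and that of $\Sigma_2$ is bounded away from zero.

**(C-iii)** For some $k_{j*}$, $\eta_j(k_{j*})\to0$ and $\liminf\lambda_jh_{oj(k_{j*})}^2>0$. If $k_{j*}<d$, then also $\limsup|h_{oj(k_{j*}+1)}/h_{oj(k_{j*})}|<1$.

Condition (C-i) alone implies (C), with $\kappa_j\asymp n^{-1}$. When the nonzero eigenvalues of $\Sigma_2$ are of order one, (C-i) requires $\lambda_j\gtrsim d^{1/2}$. Condition (C) admits every diverging, separated spike with $\lambda_j\gg(d/n)^{1/2}$.

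### 2.2 Assumptions on the distribution

Write $x_i-\mu=\sum_s\lambda_s^{1/2}z_{is}h_s$, where $z_i=(z_{i1},\dots,z_{id})^T$ has mean zero and identity covariance matrix. Put $x_{i,2}=\sum_{s>m}\lambda_s^{1/2}z_{is}h_s$, and denote its entries by $x_{i(s),2}$.

**(A)** For a constant $K$, we have $E(v^Tz_i)^4\le K\|v\|^4$ for all $v$, and $\operatorname{Var}(\|x_{i,2}\|^2)\le K\operatorname{tr}(\Sigma_2^2)$. If $n\kappa_j$ is unbounded, we also require
$$
\operatorname{Var}(z_i^TBz_i)\le K\operatorname{tr}(B^2)\quad\text{for all symmetric }B. \tag{2.1}
$$

The assumptions for (1.3) are the following.

**(A-i)** The $z_{is}$ have bounded fourth moments, and their mixed moments up to order four are those of independent variables.

**(A-ii)** For some $t>0$, $E\exp(tx_{i(s),2}^2)$ and $E\exp(t|x_{i(s),2}z_{il}|)$ are bounded for $s\le d$ and $l\le m$.

Under (A-i), $\operatorname{Var}(z_i^TBz_i)=\sum_sB_{ss}^2\operatorname{Var}(z_{is}^2)+2\sum_{s\ne r}B_{sr}^2$. This gives (2.1), which in turn gives the rest of (A). Thus (A-i) implies (A).

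### 2.3 PC directions obtained by the NR method

Put $z_{(s)}=(z_{1s},\dots,z_{ns})^T$. The first lemma extends to (C) the expansions obtained under (A-i) and (C-i) by Aoshima and Yata (2018). For the eigenvalue, see also Yata and Aoshima (2013).

**Lemma 1.** *Assume (A) and (C). Then $\tilde\lambda_j/\lambda_j=1+o_P(1)$ and*
$$
\|\hat u_j-n^{-1/2}z_{(j)}\|=O_P(\kappa_j^{1/2}),\qquad h_j^T\tilde h_j=1+O_P(\kappa_j).
$$
*Also, $h_s^T\tilde h_j=O_P(\kappa_j^{1/2})$ for $s\le m$, $s\ne j$.*

For a unit vector $h$ and a vector $e$ with entries $h_{(s)}$ and $e_{(s)}$, and for $\gamma>0$, define
$$
H(\tau)=\sum_{|h_{(s)}|\le\tau}h_{(s)}^2,\qquad Z(\tau)=\sum_{|h_{(s)}|\le\tau}h_{(s)}e_{(s)},
$$
$$
R_\gamma(h,e)=|h^Te|+\|e\|_\infty^2+\sup_{\tau\ge0}\{|Z(\tau)|-\gamma H(\tau)\}.
$$
The supremum is nonnegative, as $\tau=0$ shows. It is small when $e$ is nearly orthogonal to $h$ on every sublevel set of $|h_{(s)}|$.

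**Lemma 2.** *Assume (A) and (C). For every fixed $\gamma\in(0,1]$, $R_\gamma(h_j,\tilde h_j-h_j)=O_P(\kappa_j)$.*

Lemma 2 holds even when $\|\tilde h_j-h_j\|$ diverges.

## 3. Oracle property of automatic sparse PCA

### 3.1 The oracle inequality

Let
$$
C_0=\frac{5+3\sqrt3}{2}.
$$
The main step is a deterministic inequality.

**Lemma 3.** *Let $\|h\|=1$, $y=h+e$ and $\|y\|\ge1$. Put $L_k=\|y(k)-h\|^2$, $E_k=\|y(k)\|^2$ and $\tilde k=\min\{k:E_k\ge1\}$. Let $\alpha\in(0,1]$ and $R=R_{\alpha^3}(h,e)$. Then, for $0\le k\le d$,*
$$
L_{\tilde k}\le(C_0+8\alpha)L_k+5R,\qquad |E_k-1|\le(3+4\alpha)L_k+2R. \tag{3.1}
$$
*For $k\ge1$, put $\hat L_k=\|E_k^{-1/2}y(k)-h\|^2$. If $\hat L_k\le1/5$ and $R\le1$, then*
$$
L_k\le\hat L_k+90\hat L_k^2+12R. \tag{3.2}
$$

Lemmas 2 and 3 lead to the main result.

**Theorem 1.** *Assume (A) and (C). For every fixed $\varepsilon>0$,*
$$
\|\tilde h_{j*}-h_j\|^2\le(C_0+\varepsilon)\,\mathcal L_j+O_P(\kappa_j), \tag{3.3}
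$$
$$
\hat{\mathcal L}_j\le\|\tilde h_{j*}-h_j\|^2\le(C_0+\varepsilon)\,\hat{\mathcal L}_j(1+90\hat{\mathcal L}_j)+O_P(\kappa_j). \tag{3.4}
$$
*Moreover, $\|\tilde h_{j*}\|^2$ and $\tilde h_{j*}^Th_j$ are both $1+O_P(\mathcal L_j+\kappa_j)$.*

In particular, (A-i) and (C-i) alone give $\|\tilde h_{j*}-h_j\|^2\le5.1\,\mathcal L_j+O_P(n^{-1})$. From (3.4) we also obtain a necessary and sufficient condition for consistency.

**Corollary 1.** *Assume (A) and (C). Then $\|\tilde h_{j*}-h_j\|=o_P(1)$ if and only if $\hat{\mathcal L}_j=o_P(1)$. Hence A-SPCA is consistent whenever TSPCA is consistent for some sequence of thresholds, even one depending on the data and on $h_j$.*

**Remark 1.** Rule (1.2) stops when the discarded squared norm falls to the estimated noise level $\|\tilde h_j\|^2-1$. It is therefore a discrepancy principle. Blanchard, Hoffmann and Reiß (2018) proved oracle inequalities in expectation for such a principle in Gaussian white noise, with the coordinates entering in a fixed order. Here the order is determined by the data, the noise is dependent with an unknown distribution, and realized losses are compared.

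### 3.2 Rates of convergence

By Theorem 1, a bound for any one threshold is also a bound for A-SPCA.

**Corollary 2.** *Assume (A) and (C), and let $k=k_n\in\{1,\dots,d\}$ be nonrandom. Then $\|\tilde h_{j*}-h_j\|^2$, $\|\tilde h_{j*}\|^2-1$ and $\tilde h_{j*}^Th_j-1$ are all $O_P\{\eta_j(k)+\kappa_j+r_n\}$ in each of the following cases.*

*(i) With no further assumption, $r_n=\kappa_j\{k\operatorname{tr}(\Sigma_2^2)\}^{1/2}/\lambda_j$.*

*(ii) Under (A-ii) and $\log d=O(n)$,*
$$
r_n=\frac{k\log(\mathrm ed/k)}{n\lambda_j}+\frac{k\kappa_j}{\lambda_j}.
$$

*(iii) Under the assumptions of (ii) and $\kappa_j+n^{-1}\log d=o(\lambda_jh_{oj(k)}^2)$, $r_n=k\kappa_j/\lambda_j$.*

**Remark 2.** Suppose that (A-ii) holds, $\log d=o(n)$ and $\liminf\lambda_jh_{oj(k_{j*})}^2>0$. Then $k_{j*}\le h_{oj(k_{j*})}^{-2}=O(\lambda_j)$, and (iii) gives the rate $\eta_j(k_{j*})+\kappa_j$. This recovers Theorem 1 of Yata and Aoshima (2025) without (C-ii) and without the gap in (C-iii), and extends it from (C-i) to (C).

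**Remark 3.** Under (A-i) and (C-i), part (i) gives the rate $\min_k\{\eta_j(k)+k^{1/2}/n\}$. A direction concentrated on $o(n^2)$ coordinates is therefore estimated consistently with four moments, however large $d$ is.

With (A-ii) and $\log d=O(n)$ in addition, part (ii) gives
$$
\min_k\Big\{\eta_j(k)+\frac{k\log(\mathrm ed/k)}{n\lambda_j}\Big\}+\frac1n .
$$
Apart from the term $1/n$, this yields the minimax rate over weak $\ell_r$ balls found by Cai, Ma and Wu (2013) for one spike in Gaussian white noise. Here it holds in probability for correlated, non-Gaussian noise. For example, let $\lambda_j=d^{2/3}$ and $h_{oj(s)}^2\propto(1+s/\lambda_j)^{-2}$. Then (C-iii) fails, while $\eta_j(k)=O(\lambda_j/k)$ and the rate is $O\{(\log d/n)^{1/2}\}$.

## 4. Optimality of the constant and the remainder

Neither term in (3.3) can be improved under (A) and (C).

**Theorem 2.** *Let $j=m=1$.*

*(i) For every $C<C_0$, there are $c>0$ and a sequence of distributions satisfying (A) and (C), with $\kappa_1\asymp n^{-1}$, such that*
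$$
\liminf P\big(\|\tilde h_{1*}-h_1\|^2\ge C\mathcal L_1+c\,n^{1/4}\kappa_1\big)>0.
$$

*(ii) Let $x_i\sim N_d(0,\operatorname{diag}(\lambda_1,1,\dots,1))$, where $\lambda_1\to\infty$ and $d/\lambda_1^2\to\infty$. Then, for some $c>0$,*
$$
P\big(\|\tilde h_{1*}-h_1\|^2\ge c\min\{\kappa_1,1\}\big)\to1 .
$$
*If in addition $\kappa_1\to0$, then $\mathcal L_1=O_P(\kappa_1^2)$.*

By (ii), the condition $\kappa_1\to0$ is necessary for the consistency of A-SPCA in this model, even though $h_1$ has a single nonzero entry.

## 5. Conclusion

A-SPCA matches the best threshold up to the factor $C_0+\varepsilon$ and the remainder $O_P(\kappa_j)$, whatever the PC direction. Sparsity and light tails matter only through the size of the oracle loss.

The comparison is with hard thresholding of the sample eigenvector, not with all estimators. The distributions in Theorem 2(i) satisfy (A) but not (A-i), so the best constant for Gaussian data may be smaller than $C_0$. We have not determined it.

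## Appendix: Proofs

Write $\lambda=\lambda_j$, $\kappa=\kappa_j$, $z=z_{(j)}$, $\nu=n-1$ and $q^2=\operatorname{tr}(\Sigma_2^2)$. Then
$$
q^2/n\le\lambda^2\kappa,\qquad q/n\le\lambda\kappa,\qquad 1/n\le\kappa .
$$
Put $w_i=x_{i,2}$, $X_2=(w_1,\dots,w_n)$, $\delta=\operatorname{tr}(\Sigma_2)/\nu$ and $G=X_2^TX_2/\nu-\delta I_n$. Except in the proof of Theorem 2(i), $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

### A.1 The noise Gram matrix

The next lemma uses the barrier method of Batson, Spielman and Srivastava (2012), in the randomized form introduced by Srivastava and Vershynin (2013).

**Lemma A.1.** *Assume (2.1). Let $\Gamma$ be a nonrandom matrix with $d$ columns, and put $\Xi=\Gamma\Gamma^T$. For $u>0$,*
$$
P\Big(\Big\|\sum_{i=1}^n\Gamma z_iz_i^T\Gamma^T\Big\|\ge u+(4K+2)n\|\Xi\|\Big)\le\frac{4\operatorname{tr}\Xi}{u}.
$$

*Proof.* Let $A_l$ be the sum of the first $l$ terms, $\Delta=(4K+2)\|\Xi\|$, and $B_l=(u+l\Delta)I-A_l$. Put $\Psi_l=\min\{1/4,\operatorname{tr}(\Xi B_l^{-1})\}$ if $B_l\succ0$, and $\Psi_l=1/4$ otherwise. We show that $\Psi_l$ is a supermartingale. Only the case $\Psi_l<1/4$ needs proof.

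Condition on $z_1,\dots,z_l$, and put $Q=(B_l+\Delta I)^{-1}$ and $v=\operatorname{tr}(\Xi Q\Xi Q)$. Since $B_l^{-1}-Q\succeq\Delta Q^2$ and $v\le\|\Xi\|\operatorname{tr}(\Xi Q^2)$,
$$
\operatorname{tr}(\Xi Q)\le\Psi_l-(4K+2)v .
$$
Let $b=\Gamma z_{l+1}$. The variable $b^TQb$ has mean below $1/4$ and variance at most $Kv$. It therefore exceeds $1/2$ with probability at most $16Kv$. When it does not, $B_{l+1}\succ0$, and the Sherman–Morrison formula gives $\Psi_{l+1}\le\operatorname{tr}(\Xi Q)+2b^TQ\Xi Qb$.

The conditional mean of $\Psi_{l+1}$ is thus at most $\operatorname{tr}(\Xi Q)+2v+4Kv\le\Psi_l$. Hence $P(\Psi_n=1/4)\le4\Psi_0\le4\operatorname{tr}\Xi/u$. ∎

**Lemma A.2.** *Assume (A) and (C). Then, for $s\le m$,*
$$
\|G\|=o_P(\lambda),\quad \frac{\|Gz_{(s)}\|}{\sqrt n}=O_P(\lambda\kappa^{1/2}),\quad \frac{z^TGz}{n}=O_P(\lambda\kappa),\quad \operatorname{tr}(PGP)=O_P(\lambda).
$$

*Proof.* Write $G=D+G_0$, where $D$ is the diagonal part. By (A), both $\operatorname{tr}D$ and the Frobenius norm $\|D\|_F$ are $O_P(q/\sqrt n)$. Also,
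$$
|z^TDz|/n\le\|D\|_F\Big(\sum_iz_{ij}^4\Big)^{1/2}\Big/n=O_P(q/n).
$$
So $D$ satisfies the first three bounds.

For $s\le m$, we have $E(z_{is}w_i)=0$. By the Cauchy–Schwarz inequality, $\Gamma_s=E(z_{is}^2w_iw_i^T)\preceq K\Sigma_2$. The cross terms in the following expansions vanish, so
$$
E\|G_0z_{(s)}\|^2=\frac n\nu\operatorname{tr}(\Sigma_2\Gamma_s)\le Cq^2,\qquad E(z^TG_0z)^2=\frac{2n}\nu\operatorname{tr}(\Gamma_j^2)\le Cq^2 .
$$
This proves the second and third bounds. Since $|\operatorname{tr}(PGP)|\le|\operatorname{tr}D|+\|G\|$, it remains to show that $\|G_0\|=o_P(\lambda)$.

*Suppose that $n\kappa$ is bounded.* Expand $\nu^4E\operatorname{tr}(G_0^4)$ over cycles of four indices. A cycle with distinct indices contributes $\operatorname{tr}(\Sigma_2^4)\le\lambda_{m+1}^2q^2$. There are at most $2n^3$ other cycles. By Hölder's inequality, each contributes at most
$$
E(w_1^Tw_2)^4\le KE(w_1^T\Sigma_2w_1)^2\le K^2q^4 .
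$$
Hence $E\operatorname{tr}(G_0^4)\le C(\lambda_{m+1}^2q^2+q^4/n)=o(\lambda^4)$.

*Suppose that (2.1) holds.* We use Theorem 1 of de la Peña and Montgomery-Smith (1995). It states that, for independent $w_i$, independent copies $w_i'$ and Banach-space-valued functions $f_{il}$,
$$
P\Big(\Big\|\sum_{i\ne l}f_{il}(w_i,w_l)\Big\|\ge t\Big)\le CP\Big(C\Big\|\sum_{i\ne l}f_{il}(w_i,w_l')\Big\|\ge t\Big)
$$
for all $t>0$, with an absolute constant $C$. Deleting the diagonal of a matrix at most doubles its norm. It therefore suffices to show that $\|X_2^TX_2'\|=o_P(n\lambda)$ for an independent copy $X_2'$.

Apply Lemma A.1 conditionally on $X_2$, with $\Xi=X_2^T\Sigma_2X_2$. This gives $\|X_2^TX_2'\|^2=O_P(\operatorname{tr}\Xi+n\|\Xi\|)$, where $E\operatorname{tr}\Xi=nq^2$. A second application, to the vectors $\Sigma_2^{1/2}w_i$, gives $\|\Xi\|=O_P(q^2+n\lambda_{m+1}^2)$. Therefore
$$
\|X_2^TX_2'\|^2/n^2=O_P(q^2/n+\lambda_{m+1}^2)=o_P(\lambda^2).\qquad∎
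$$

### A.2 Proofs for Section 2

**Proof of Lemma 1.** Put $u_s=Pz_{(s)}/\sqrt\nu$ and $U=(u_1,\dots,u_m)$. Then $U^TU=I_m+O_P(n^{-1/2})$ and $\|u_s-n^{-1/2}z_{(s)}\|=O_P(n^{-1/2})$. Lemma A.2 gives $\|Gu_s\|=O_P(\lambda\kappa^{1/2})$. We have
$$
S_D-\delta P=\sum_{s\le m}\lambda_su_su_s^T+PGP. \tag{A.1}
$$

*Eigenvalues.* By Ostrowski's theorem, the $m$ leading eigenvalues of the sum in (A.1) are $a_s=\lambda_s\{1+o_P(1)\}$. Put $\theta_s=\hat\lambda_s-\delta$. Weyl's inequality gives $|\theta_s-a_s|\le\|G\|$, so $\theta:=\theta_j=\lambda\{1+o_P(1)\}$. Taking traces in (A.1),
$$
\sum_{s=j+1}^{n-1}\theta_s=\operatorname{tr}(PGP)+\sum_{j<s\le m}a_s+\sum_{s\le j}(a_s-\theta_s)=O_P(\lambda).
$$
The shift $\delta$ cancels in (1.1), and so
$$
\tilde\lambda_j=\theta+O_P(\lambda/n). \tag{A.2}
$$

*Eigenvectors.* Put $c_s=u_s^T\hat u_j$, so that $h_s^T\tilde h_j=(\lambda_s/\tilde\lambda_j)^{1/2}c_s$ and $c_j\ge0$. The eigenvector equation is
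$$
\theta\hat u_j=\sum_{s\le m}\lambda_sc_su_s+PG\hat u_j. \tag{A.3}
$$
Since $U^TU=I_m+o_P(1)$, it implies $\lambda_sc_s=O_P(\lambda)$ for all $s\le m$. The inner product of (A.3) with $u_s$ then gives $(\theta-\lambda_s)c_s=O_P(\lambda\kappa^{1/2})$. For $s\ne j$, (C) gives $|\theta-\lambda_s|\ge c\max(\lambda,\lambda_s)$ with probability tending to one. Hence
$$
\lambda_sc_s=O_P(\lambda\kappa^{1/2}),\qquad\lambda_sc_s^2=O_P(\lambda\kappa)\qquad(s\ne j). \tag{A.4}
$$
This proves the last assertion.

Let $v$ be the component of $\hat u_j$ orthogonal to $u_j$. Projecting (A.3) onto $u_j^\perp$ gives
$$
(\theta-\|G\|)\|v\|\le\sum_{s\ne j}\lambda_s|c_s|\,\|u_s\|+\|Gu_j\|/\|u_j\|=O_P(\lambda\kappa^{1/2}).
$$
Thus $\|v\|=O_P(\kappa^{1/2})$, and so $\|\hat u_j-n^{-1/2}z\|=O_P(\kappa^{1/2})$ and $c_j=1+o_P(1)$.

Expanding around $n^{-1/2}z$ and using Lemma A.2, we obtain $\hat u_j^TG\hat u_j=O_P(\lambda\kappa)$. Now (A.2)–(A.4) give $\tilde\lambda_j=\lambda c_j^2+O_P(\lambda\kappa)$. Therefore $h_j^T\tilde h_j=1+O_P(\kappa)$. ∎

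**Proof of Lemma 2.** Write $h=h_j$ and
$$
e=\tilde h_j-h=a+b,\qquad b=(\nu\tilde\lambda_j)^{-1/2}X_2\hat u_j, \tag{A.5}
$$
where $a$ lies in the span of $h_1,\dots,h_m$. By Lemma 1, $\|a\|^2$ and $|h^Te|$ are $O_P(\kappa)$.

*A dominating seminorm.* For $M\ge1$, let $\Omega_M$ be the event
$$
\nu\tilde\lambda_j\ge n\lambda/4,\qquad\|\hat u_j-n^{-1/2}z\|\le M\kappa^{1/2},\qquad\max_iz_{ij}^4\le Mn .
$$
As $M\to\infty$, $\liminf_nP(\Omega_M)\to1$. It is therefore enough to prove $O_P$ bounds on $\Omega_M$ for fixed $M$, and we let constants depend on $M$.

Let $z^\circ$ have entries $z_i^\circ=z_{ij}1(z_{ij}^4\le Mn)$. On $\Omega_M$, for all $v\in\mathbb R^d$,
$$
|v^Tb|\le N(v):=\frac{2}{\sqrt{n\lambda}}\Big\{\frac{|v^TX_2z^\circ|}{\sqrt n}+M\kappa^{1/2}\|X_2^Tv\|\Big\}. \tag{A.6}
$$
Fix $v$, and put $\xi_i=v^Tw_i$ and $\sigma^2=v^T\Sigma_2v$. By (A), $E(z_i^\circ\xi_i)^2\le K\sigma^2$ and $E(z_i^\circ\xi_i)^4\le KMn\sigma^4$. Since $E(z_{ij}\xi_i)=0$, Hölder's inequality gives
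$$
|E(z_i^\circ\xi_i)|\le K^{1/2}\sigma P(z_{ij}^4>Mn)^{1/2}\le K\sigma n^{-1/2}.
$$
By independence, $E(v^TX_2z^\circ)^4\le Cn^2\sigma^4$. Also $E\|X_2^Tv\|^4\le Kn^2\sigma^4$. Hence
$$
EN(v)^4\le C\kappa^2(v^T\Sigma_2v/\lambda)^2\le C\kappa^2\|v\|^4. \tag{A.7}
$$

*The maximum norm.* Let $\iota_s$ be the coordinate vectors, and put $\sigma_s^2=\iota_s^T\Sigma_2\iota_s$. Then $\sigma_s^2\le\lambda$ and $\sum_s\sigma_s^4\le q^2$. Bounding a maximum by a sum of fourth powers gives
$$
\max_s(\iota_s^TX_2z^\circ)^2/n=O_P(q).
$$
Further, $\sum_s\operatorname{Var}(\|X_2^T\iota_s\|^2/n)\le Kq^2/n$, so $\max_s\|X_2^T\iota_s\|^2/n=O_P(\lambda)$. By (A.6), $\|b\|_\infty^2=O_P\{q/(n\lambda)+\kappa\}=O_P(\kappa)$. Thus $\|e\|_\infty^2=O_P(\kappa)$.

*The supremum.* We use Kolmogorov's dyadic chaining. Starting from the zero vector, insert the entries of $h$ in increasing order of modulus. Place each resulting vector at the time equal to its squared norm, and interpolate linearly. This defines a nonrandom path $g(t)$, which we extend by $g(t)=h$ for $t\ge1$. It satisfies
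$$
\|g(t)-g(t')\|^2\le|t-t'|,\qquad Z(\tau)=g(H(\tau))^Te .
$$
At level $l$, the interval $[0,T]$ has $2^l$ dyadic increments. Since $N$ is a seminorm, (A.7) gives
$$
\Big\{E\sup_{t\le T}N(g(t))^4\Big\}^{1/4}\le\sum_{l\ge0}\big(2^lC\kappa^2T^24^{-l}\big)^{1/4}\le C(\kappa T)^{1/2}.
$$
Let $x>0$. If $N(g(t))>\gamma t/2+x\kappa$ for some $t$, then for some $l\ge0$ the supremum of $N(g(t))$ over $t\le2^lx\kappa$ exceeds $\gamma2^{l-2}x\kappa$. By Markov's inequality, this has probability at most
$$
\sum_{l\ge0}\frac{C\kappa^2(2^lx\kappa)^2}{(\gamma2^lx\kappa)^4}\le\frac{C}{\gamma^4x^2}.
$$
Finally, $|g(t)^Ta|\le\gamma t/2+\|a\|^2/(2\gamma)$. Adding the two bounds proves the lemma. ∎

### A.3 Proofs for Section 3

**Proof of Lemma 3.** In this proof $h_s$, $y_s$ and $e_s$ denote entries. Fix $k$, and let $S$ be the set of the $k$ retained indices. Choose $t\ge0$ with $|y_s|\ge t$ on $S$ and $|y_s|\le t$ off $S$. Put $f=y(k)$, $\ell_s=(f_s-h_s)^2$, $L=L_k=\sum_s\ell_s$ and $V=f^Te$. Expanding the squares gives
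$$
E_k-1=2V-L. \tag{A.8}
$$

*Step 1: centering.* Let $\tau_0=t/(1+\alpha)$. If $s\in S$ and $|h_s|\le\tau_0$, then $|e_s|\ge\alpha|h_s|$. Hence $H(\tau_0)\le L/\alpha^2$, and
$$
\Big|\sum_{|h_s|>\tau}h_se_s\Big|=|h^Te-Z(\tau)|\le\alpha L+R\qquad(0\le\tau\le\tau_0).
$$
Let $\varphi$ be nondecreasing and left-continuous, with $\varphi(0)=0$ and $\varphi=1$ on $(\tau_0,\infty)$. It is a mixture of the functions $1(\cdot>\tau)$ with $0\le\tau\le\tau_0$. Therefore the vector with entries $g_s=\varphi(|h_s|)h_s$ satisfies
$$
|g^Te|\le\alpha L+R. \tag{A.9}
$$
We bound $(f_s-g_s)e_s$ for two choices of $\varphi$. Changing the signs of $h_s$ and $y_s$ together, we may assume $h_s\ge0$.

*Step 2: a lower bound on $V$.* Take $\varphi=1(\cdot>\tau_0)$. If $s\notin S$ and $h_s>\tau_0$, then
$$
(f_s-g_s)e_s=h_s(h_s-y_s)\ge h_s(h_s-t)\ge-\alpha\ell_s .
$$
If $s\in S$ and $h_s\le\tau_0$, the product is $y_s(y_s-h_s)$, which is nonnegative because $|y_s|\ge h_s$. In the other two cases it is $e_s^2$ or $0$. Thus $V\ge-2\alpha L-R$ by (A.9).

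*Step 3: an upper bound on $V$.* Take $\varphi(x)=(2-t/x)_+$ for $0<x\le\tau_0$, so that $g_s=(2h_s-t)_+$ when $h_s\le\tau_0$. There are four cases.

- If $s\in S$ and $h_s>\tau_0$, then $(f_s-g_s)e_s=\ell_s$.
- If $s\notin S$ and $h_s>\tau_0$, then $(f_s-g_s)e_s\le h_s(h_s+t)\le(2+\alpha)\ell_s$.
- If $s\in S$ and $h_s\le\tau_0$, then $0\le h_s-g_s\le t-h_s\le|e_s|$, so $(f_s-g_s)e_s\le2\ell_s$.
- If $s\notin S$ and $h_s\le\tau_0$, then $(f_s-g_s)e_s\le(2h_s-t)_+(h_s+t)\le2h_s^2=2\ell_s$.

Let $W$ be the sum of $e_s^2$ over those $s\in S$ with $y_se_s<0$. Such an index has $h_s>|y_s|\ge t$, so it belongs to the first case. Hence $V\le(2+2\alpha)L-W+R$. Together with Step 2 and (A.8), this gives
$$
-(1+4\alpha)L-2R\le E_k-1\le(3+4\alpha)L-2W+2R. \tag{A.10}
$$
The second inequality in (3.1) follows.

*Step 4: comparison with $\tilde k$.* Suppose that $\tilde k\le k$. Let $B$ consist of the indices retained at $k$ but not at $\tilde k$, and put $u=\sum_By_s^2$. Then $u\le E_k-1$. Since $h_s^2-e_s^2=y_s^2-2y_se_s$,
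$$
L_{\tilde k}-L\le u+2\sqrt{uW}\le c_0(u+2W),\qquad c_0=\frac{1+\sqrt3}{2}.
$$
The last inequality holds because $2c_0(c_0-1)=1$. By (A.10), $u+2W\le(3+4\alpha)L+2R$. As $1+3c_0=C_0$, the first inequality in (3.1) follows.

Suppose that $\tilde k>k$. By (A.10),
$$
\|y(\tilde k-1)-y(k)\|^2=E_{\tilde k-1}-E_k\le1-E_k\le(1+4\alpha)L+2R .
$$
Therefore $L_{\tilde k-1}\le(4+8\alpha)L+4R$. Since $L_{\tilde k}\le L_{\tilde k-1}+\|e\|_\infty^2$ and $C_0>4$, the first inequality in (3.1) follows again.

*Step 5: normalization.* Put $\rho=E_k^{-1/2}$, $\tau=\rho t/2$, $\hat\ell_s=(\rho f_s-h_s)^2$ and $\hat L=\hat L_k$. If $s\in S$ and $|h_s|\le\tau$, then $|\rho f_s-h_s|\ge\max(|h_s|,\rho|f_s|/2)$. If $s\notin S$ and $|h_s|>\tau$, then $\rho|h_sy_s|\le2h_s^2$. Consequently $H(\tau)\le\hat L$, and for every $s$,
$$
\rho\,\big|h_sf_s-h_sy_s1(|h_s|>\tau)\big|\le2\hat\ell_s .
$$
Now $\rho h^Tf=1-\hat L/2$. Also $\sum_{|h_s|>\tau}h_sy_s=1+\vartheta$, where
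$$
|\vartheta|=|h^Te-Z(\tau)-H(\tau)|\le2\hat L+R .
$$
Summing over $s$ gives $\rho(1+\vartheta)=1+\vartheta'$ with $|\vartheta'|\le5\hat L/2\le1/2$. Hence $|\rho^{-1}-1|\le9\hat L+2R$. Substitution into the identity $L=\hat L/\rho+(\rho^{-1}-1)^2$ gives (3.2). ∎

**Proofs of Theorem 1 and Corollary 1.** By Lemma 1, $\tilde\lambda_j>0$ with probability tending to one. Apply Lemma 3 with $y=\tilde h_j$, $h=h_j$ and $\alpha=\min(\varepsilon/8,1)$. By Lemma 2, $R=O_P(\kappa)$. As $R$ does not depend on $k$, minimizing over $k$ gives (3.3).

If $\hat{\mathcal L}_j\le1/5$, the upper bound in (3.4) follows from (3.1) and (3.2), because $P(R\le1)\to1$. Otherwise it follows from $L_{\tilde k}\le L_{\tilde k-1}+R\le4+R$, which uses $\|y(\tilde k-1)\|<1$. The lower bound holds because normalizing $\tilde h_{j*}$ projects it onto the unit ball, which contains $h_j$.

The last assertion of the theorem follows from (3.3), the second inequality in (3.1) at $k=\tilde k$, and $2\tilde h_{j*}^Th_j=E_{\tilde k}+1-L_{\tilde k}$. Corollary 1 is immediate from (3.4). ∎

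**Proof of Corollary 2.** By Theorem 1, it suffices to bound $\mathcal L_j$. Put $y=\tilde h_j$, and use the notation of the proof of Lemma 2. Let $S$ and $T$ index the $k$ largest entries in modulus of $y$ and $h$, respectively. Write $v_S$ for the restriction of $v$ to $S$, and define the norm $\|v\|_{(k)}=\|v(k)\|$.

Since $\|y_{T\setminus S}\|\le\|y_{S\setminus T}\|$, we have $\|h_{T\setminus S}\|\le\eta_j(k)^{1/2}+2\|e\|_{(k)}$. Therefore
$$
\mathcal L_j^{1/2}\le2\eta_j(k)^{1/2}+3\|a\|+3\|b\|_{(k)},\qquad\|a\|^2=O_P(\kappa).
$$

(i) By (A.7), $E\sum_sN(\iota_s)^4\le C\kappa^2q^2/\lambda^2$. Thus $\|b\|_{(k)}^2\le k^{1/2}\|b\|_4^2=O_P(k^{1/2}\kappa q/\lambda)$.

(ii) By (A-ii), Chernoff's bound and $\log d=O(n)$, we have $\max_s\|X_2^T\iota_s\|^2/n=O_P(1)$. Put $Y=n^{-1/2}X_2z$ and $p=2\log(\mathrm ed/k)$. Bernstein's inequality bounds the $L^p$ norm of each entry of $Y$ by $C(\sqrt p+p/\sqrt n)\le C\sqrt p$. Hence
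$$
E\|Y\|_{(k)}\le k^{1/2-1/p}E\|Y\|_p\le C(kp)^{1/2}(d/k)^{1/p}\le C(kp)^{1/2}.
$$
Since $z^\circ=z$ on $\Omega_M$, (A.6) gives $\|b\|_{(k)}^2=O_P\{kp/(n\lambda)+k\kappa/\lambda\}$.

(iii) Threshold $y$ at $t=|h_{oj(k)}|/2$. The last bound with $k=1$ shows that $\|b\|_\infty\le t/2$ with probability tending to one. On this event, a discarded index in $T$ has $|h_{(s)}|\le2|e_{(s)}|$. A retained index outside $T$ has $|b_{(s)}|\le|h_{(s)}|+|a_{(s)}|$, and hence $|e_{(s)}|\le|h_{(s)}|+2|a_{(s)}|$. Therefore
$$
\mathcal L_j\le4\|e_T\|^2+2\eta_j(k)+8\|a\|^2 .
$$
The set $T$ is nonrandom, and the $\sigma_s^2$ are bounded under (A-ii). So (A.7) gives $\|b_T\|^2=O_P(k\kappa/\lambda)$, which completes the proof. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 2(i).** We may assume $C>0$. Let $\beta=(\sqrt3-1)/2$. At $a_0=1-\beta^2$, we have $4a_0+3\beta^2=a_0+3$ and $a_0+3(1+\beta)^2=C_0(a_0+3\beta^2)$. We can therefore fix $a_0$ slightly above $1-\beta^2$, and then a small $p\in(0,\beta/2)$, such that
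$$
(1-p)(4a_0+3\beta^2)>a_0+3, \tag{A.11}
$$
$$
a_0+3\{1+\beta(1-p)\}^2>C\{a_0(1+4p)+3\beta^2\}. \tag{A.12}
$$

*Construction.* Put $N=\lfloor\sqrt n\rfloor$, $\lambda=\sqrt N$ and $\sigma=(n\lambda)^{-1/2}$. The coordinates form three blocks. The first is a single coordinate. The second has $\lceil a_0N\rceil$ coordinates of type I and $3N$ of type II. The third has $n^4$ coordinates.

On the second block, define vectors $g$ and $\xi$ by
$$
(g_s,\xi_s)=\begin{cases}\big(1,\ 2(p-B_s)\big)&\text{for type I},\\ \big(1+\beta(1-p),\ \beta(p-B_s)\big)&\text{for type II},\end{cases}
$$
where the $B_s$ are independent Bernoulli$(p)$ variables. Let $h=(h_0,\sigma g,0)$, where $h_0>0$ makes $\|h\|=1$. Then $h_0\to1$.

Independently of $\xi$, let
$$
(\zeta,\omega)=\begin{cases}(\pm n^{1/4},\,n^{1/4})&\text{with probability }1/n,\\(0,1)&\text{with probability }1/2,\\(\pm\zeta_0,\,0)&\text{otherwise}.\end{cases}
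$$
The signs are symmetric, and $\zeta_0$ is chosen so that $E\zeta^2=1$. Put $w=\omega(-\sigma g^T\xi/h_0,\ \xi)$ and $r^2=2\operatorname{ess\,sup}\|w\|^2=O(n)$. With an independent vector $\epsilon$ of $n^4$ independent symmetric signs, define
$$
x=\lambda^{1/2}\zeta h+\big(w,\ n^{-2}(r^2-\|w\|^2)^{1/2}\epsilon\big).
$$

The second summand has constant norm, is orthogonal to $h$, and is uncorrelated with $\zeta$. Its covariance matrix $\Sigma_2$ satisfies $\|\Sigma_2\|=O(1)$ and $\operatorname{tr}(\Sigma_2^2)=O(N)$. Thus, for large $n$, $\lambda_1=\lambda$ and $h_1=h$. Moreover, $\kappa\asymp n^{-1}$ and (C) holds.

The three parts $\zeta h$, $w$ and the third block are uncorrelated. The linear functionals of each part have uniformly bounded kurtosis. Indeed, $E\zeta^4$ and $E\omega^4$ are bounded, $E\omega^2\ge1/2$, $p$ is fixed, and $r^2-\|w\|^2\in[r^2/2,r^2]$. By Minkowski's inequality, $E(v^Tx)^4\le K(v^T\Sigma v)^2$ for all $v$. Hence (A) holds, with independent standard normal scores for zero eigenvalues.

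*The NR direction.* We work on the event that exactly one observation has $\omega=n^{1/4}$, and that its $\zeta$ is positive. This event is independent of the vectors $\xi$, and its probability tends to $1/(2\mathrm e)$. Let $\xi^*$ be the vector $\xi$ of that observation.

Let $Y$ be the second block of rows of $X_2$. Then $n^{-1/2}Yz=\xi^*$. Also $\|Y\|^2=O_P(n)$, because
$$
E\|YY^T/n-\operatorname{Var}(\omega\xi)\|_F^2=O(N^2/n)=O(1).
$$
By Lemma 1 and (A.5), the second block of $y=\tilde h_1$ is
$$
\sigma(g+\xi^*+\varrho),\qquad\|\varrho\|^2=o_P(N).
$$
By (A.5), the entries in the third block are uniformly $O_P(\sigma r n^{-3/2})=o_P(\sigma)$. By Lemma 2, $h^Te$ and the squared error in the first coordinate are $O_P(\kappa)=o_P(\sigma^2N)$.

The values of $|g_s+\xi_s^*|$ are as follows.

| | $B_s=1$ | $B_s=0$ |
|---|---|---|
| type I | $1-2p$ | $1+2p$ |
| type II | $1$ | $1+\beta$ |

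Each is at distance at least $p$ from $1-p$ and from $1+p$. Only $o_P(N)$ indices have $|\varrho_s|\ge p$, and they contribute $o_P(\sigma^2N)$ to each sum below.

*The two losses.* Apart from those indices, thresholding at $\sigma(1-p)$ removes exactly the third block and the type I entries with $B_s=1$. By the law of large numbers,
$$
\mathcal L_1\le\sigma^2N\big[p\{a_0(1+4p)+3\beta^2\}+o_P(1)\big].
$$
The first two blocks of $y$ have squared norm
$$
1+\sigma^2N\{p(1-p)(4a_0+3\beta^2)+o_P(1)\}.
$$
Thresholding at $\sigma(1+p)$ reduces this by at most $\sigma^2N\{p(a_0+3)+o_P(1)\}$. By (A.11), the remaining squared norm exceeds one with conditional probability tending to one. A-SPCA then keeps only entries above $\sigma(1+p)$, so
$$
\|\tilde h_{1*}-h\|^2\ge\sigma^2N\big[p\big(a_0+3\{1+\beta(1-p)\}^2\big)+o_P(1)\big].
$$
The assertion follows from (A.12) and $\sigma^2N\asymp n^{1/4}\kappa$. ∎

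**Proof of Theorem 2(ii).** Here $\kappa\sim d/(n\lambda^2)$ and $n\kappa\to\infty$. Put $A=\lambda\|u_1\|^2=\lambda\{1+o_P(1)\}$. Choose an orthonormal basis of $1_n^\perp$ that starts with $v=u_1/\|u_1\|$ and depends only on $u_1$. Since $u_1$ is independent of $X_2$, in this basis
$$
G':=PGP=\{Y^TY-(d-1)I\}/\nu,
$$
where $Y$ is a $(d-1)\times\nu$ standard Gaussian matrix.

Write $G'v=gv+\beta v'$, where $v'\perp v$ is a unit vector and $\beta\ge0$. Chi-squared computations give
$$
g=O_P(\sqrt d/n),\qquad\operatorname{tr}G'=O_P(\sqrt{d/n}),\qquad\beta^2=(d/n)\{1+o_P(1)\}.
$$
The standard bounds on Gaussian singular values give $\|G'\|\le C(1+\sqrt{d/n})$ with probability tending to one. The inequalities below also hold with probability tending to one.

Put $\Lambda=A+2\|G'\|\ge\beta$. The Rayleigh quotient of $Avv^T+G'$ at $v+(\beta/\Lambda)v'$ gives
$$
\theta_1\ge A+g+\frac{\beta^2}{2\Lambda},\qquad\frac{\beta^2}{\Lambda}\ge c\lambda\min(\kappa,\kappa^{1/2}).
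$$
Since $\sqrt d/n=o\{\lambda\min(\kappa,\kappa^{1/2})\}$, the terms $g$ and $\operatorname{tr}G'/(n-2)$ are negligible in comparison with $\beta^2/\Lambda$. Therefore $\theta_1\ge A$ and
$$
\tilde\lambda_1=\theta_1-\frac{A+\operatorname{tr}G'-\theta_1}{n-2}\ge A\{1+c\min(\kappa,1)\}.
$$
The first entry $y_1$ of $\tilde h_1$ satisfies $y_1^2\le A/\tilde\lambda_1$. As $\|\tilde h_{1*}\|\ge1$ and $h_1=\iota_1$,
$$
\|\tilde h_{1*}-h_1\|^2\ge2-2|y_1|\ge c\min(\kappa,1).
$$

If $\kappa\to0$, then (A) and (C) hold. By Lemma 2, $y_1$ is the largest entry with probability tending to one. On that event, $\mathcal L_1\le(y_1-1)^2$, which is $O_P(\kappa^2)$ by Lemma 1. ∎

## References

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* **28**, 43–62.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721.

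Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* **41**, 1055–1084.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* **12**, 3204–3231.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* **41**, 3074–3110.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23**, 806–816.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104**, 682–693.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Ann. Statist.* **41**, 772–801.

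Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

Shen, D., Shen, H. and Marron, J. S. (2013). Consistency of sparse PCA in high dimension, low sample size contexts. *J. Multivariate Anal.* **115**, 317–333.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**, 3081–3111.

Umino, T., Yata, K. and Aoshima, M. (2025). On automatic sparse estimation for high-dimensional signal matrices (in Japanese). Talk abstract, University of Tsukuba.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* **105**, 193–215.

Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. *J. Multivariate Anal.* **122**, 334–354.

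Yata, K. and Aoshima, M. (2025). Automatic sparse PCA for high-dimensional data. *Statist. Sinica* **35**, 1069–1090. arXiv:2209.14891.
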